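# Dimension-free sum-of-squares certificates for tensors of odd order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that constant-degree sum-of-squares proofs certify the injective norm of every symmetric tensor of odd order, up to an arbitrarily small fraction of the spectral norm of its most balanced unfolding. For 3-tensors, degree $2k$ determines the squared injective norm up to $O(1/k)$ times the squared spectral norm, in every dimension.

As a consequence, we obtain a fixed-parameter approximation scheme for the best rank-one approximation of a 3-tensor. We also decompose orthogonal 3-tensors in polynomial time under errors of small constant injective norm and spectral norm $O(\sqrt{\log d})$. The analysis rests on commutator identities for the extremal vector of an operator inequality.

## 1 Introduction

The size of a symmetric tensor $T$ over $\mathbb R^d$ is commonly measured in two ways. The *injective norm* $\|T\|_{\rm inj}$ is the largest value of $T$ on unit vectors. It is the natural measure of error in tensor decomposition, but it is NP-hard to compute [HL13]. The *spectral norm* $\|T\|_{\rm sp}$ is the operator norm of the most balanced matrix unfolding of $T$. It is easy to compute, but already for 3-tensors it can be larger by a factor of order $\sqrt d$.

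Ma, Shi and Steurer [MSS16] decompose orthogonal 3-tensors in polynomial time when the error is small in spectral norm. They observe (Remark 5.3) that it is enough for the error to be small in a *sum-of-squares norm*. This norm, $\|T\|_{{\rm SoS},2k}$, is the best bound on $\|T\|_{\rm inj}$ that has a sum-of-squares proof of degree $2k$. Their example of the resulting gain is Gaussian error. We ask about the worst case:

> How quickly does the sum-of-squares norm descend from the spectral norm to the injective norm, and does the speed depend on the dimension?

One expects it to depend on the dimension. Convergence is usually proved by rounding, and rounding has to single out one solution among many. Even for $\sum_i e_i^{\otimes3}$, reweighing spends degree $\log d$ on this task. For the related best separable state problem, constant accuracy provably requires nearly logarithmic degree [HNW19].

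We show that for tensors of odd order the dimension plays no role.

### 1.1 Results for sum-of-squares norms

**Third-order tensors.** Here $\|T\|_{\rm sp}$ is the norm $\|T\|_{\{1\},\{2,3\}}$ of [MSS16].

**Theorem 1.1.** *For every symmetric 3-tensor $T$ and every $k\ge2$,*
$$\|T\|_{\rm inj}^2\le\|T\|_{{\rm SoS},2k}^2\le\|T\|_{\rm inj}^2+O(1/k)\cdot\|T\|_{\rm sp}^2 .$$

Earlier rates for general forms on the sphere include $O(d/k)$ [DW12], $O(d^2/k^2)$ [FF21], and $O(k^{-4})$ with a constant that depends on the form [BGH+26]. For $k\ll d$ there are approximation factors polynomial in $d/k$ [BGG+17, JWX26a]. Error $\varepsilon$ times a spectral norm was known at degree $O_\varepsilon(\log d)$ for special classes, such as one-way LOCC measurements [BCY11] and forms with nonnegative coefficients [BKS14].

The closest result is the de Finetti theorem of Jeronimo, Wu and Xu [JWX26b] for Hermitian quartic forms. Its error is $O(\sqrt d/k)$ relative to the spectral norm, and $O(k^{-1/2})$ relative to the Frobenius norm. The second bound is dimension-free, but the Frobenius norm is large for the tensors met in decomposition. For example, $\sum_i e_i^{\otimes3}$ has Frobenius norm $\sqrt d$ and spectral norm 1. Theorem 1.1 is proved in Section 4.

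**Higher odd order.** The phenomenon persists with a weaker exponent.

**Theorem 1.2.** *For every symmetric tensor $T$ of order $2m+1\ge3$ and every $k>m$,*
$$\|T\|_{{\rm SoS},2k}\le\|T\|_{\rm inj}+O_m(k^{-1/3})\cdot\|T\|_{\rm sp}.$$

The proof is in Section 5. We do not know whether either rate is optimal, or whether a dimension-free bound holds for even order.

### 1.2 Applications to approximation and decomposition

The inequality behind Theorem 1.1 also yields algorithms in which the exponent of $d$ is an absolute constant. They succeed with probability $0.99$, and time counts arithmetic operations.

**Theorem 1.3.** *Given a symmetric 3-tensor $T\neq0$, a number $\kappa\ge\|T\|_{\rm sp}/\|T\|_{\rm inj}$ and $\varepsilon\in(0,1)$, one can find a unit vector $u$ with $T(u,u,u)\ge(1-\varepsilon)\|T\|_{\rm inj}$ in time*
$$2^{O(\kappa^2/\varepsilon+\kappa^2\log^2\kappa)}\cdot d^{O(1)}.$$

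For comparison, random contractions [MSS16, Theorem 6.5] approximate the injective norm to this accuracy in time $d^{O(\kappa^2/\varepsilon^2)}$.

**Theorem 1.4.** *Let $T=\sum_{i\le n}a_i^{\otimes3}+E$, where $a_1,\dots,a_n\in\mathbb R^d$ are orthonormal and $E$ is symmetric with $\|E\|_{\rm inj}\le10^{-5}$. Given $T$, one can find a set within Hausdorff distance $O(\|E\|_{\rm inj})$ of $\{a_1,\dots,a_n\}$ in time $2^{O(\|E\|_{\rm sp}^2)}\cdot d^{O(1)}$.*

The time is polynomial up to $\|E\|_{\rm sp}=O(\sqrt{\log d})$, whereas [MSS16, Theorem 1.1] needs $\|E\|_{\rm sp}\ll1$. There is heuristic evidence that the exponent is right. Improving it to $o(\|E\|_{\rm sp}^2)$ would solve tensor PCA within a constant factor of the information-theoretic threshold in time $2^{o(d)}$, against the low-degree prediction [KWB19]. Both theorems are proved in Section 6.

## 2 Techniques

### 2.1 An inequality with a scale parameter

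Let $T$ be a 3-tensor of injective norm $\lambda$. For $\alpha,\omega>0$, the inequality
$$2T(u,u,u)\le\alpha\|u\|^4+\omega\|u\|^2$$
holds for all $u$ exactly when $\alpha\omega\ge\lambda^2$. At a point of equality the two terms on the right are balanced, since otherwise rescaling $u$ would violate the inequality.

We study a version of this inequality for differential operators on polynomials. (Hastings [Has20] used such bosonic operators for tensor PCA.) Let $\omega(\alpha)$ be the best constant in that version. Small $\alpha$ corresponds to high degree, and in every fixed dimension $\alpha\omega(\alpha)$ tends to $\lambda^2$ as $\alpha\to0$. The derivative of $\alpha\omega(\alpha)$ is the imbalance between the two terms at the extremal vector. It therefore suffices to bound this imbalance independently of $d$.

### 2.2 Bounding the imbalance

The operator problem has no rescaling, so we move along the gradient of $T$ instead. At a maximizer this is the radial direction. The operator gradient has the form $2L+B$, where $L$ preserves degree and $B$ lowers it. Direct estimates for $B$ involve the Frobenius norm of $T$, so we write
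$$2L+B=4L-(2L-B).$$
The term $2L-B$ is controlled by a virial identity (see [CFKS87]). The term $L$ is controlled by a double commutator, as in the $f$-sum rule [Fey54]. That commutator is the operator of another 3-tensor, whose two norms are at most five times those of $T$ when $\|T\|_{\rm sp}=1$. We absorb it by taking the worst case over tensors as well as vectors.

## 3 Preliminaries

Throughout, $T$ is a real symmetric tensor of order $2m+1$, viewed as a multilinear form, and $p=m+\frac12$. Its spectral norm is that of its $d^m\times d^{m+1}$ unfolding. By Banach's theorem [Ban38], $\|T\|_{\rm inj}=\max_{\|u\|=1}T(u,\dots,u)$. For a 3-tensor, $T_u$ is the matrix $T(u,\cdot,\cdot)$, $T_j=T_{e_j}$, and $T(u,v)=T_uv$.

We let $\|T\|_{{\rm SoS},2k}$ be the infimum of those $c$ for which $c-T(u,\dots,u)$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $k$. Our bounds also hold over the unit ball, as used in [MSS16]. To see this, pad $T$ with an unused coordinate $u_0$, reduce modulo $u_0^2=1-\|u\|^2$, and average over the sign of $u_0$.

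### 3.1 Operators on polynomials

Let $z\in\mathbb C^d$ be a standard complex Gaussian vector. We complete $\mathbb R[x_1,\dots,x_d]$ under the inner product $\langle f,g\rangle=\mathbb E\,\overline{f(z)}g(z)$ [Bar61]. Homogeneous parts $f_n$ of different degrees are orthogonal, and $\partial_j$ is adjoint to multiplication by $x_j$. Also $\|\langle P,x^{\otimes n}\rangle\|^2\le n!\|P\|_F^2$, with equality for symmetric $P$.

The operator $N=\sum_jx_j\partial_j$ multiplies $f_n$ by $n$, and we put $M=N+1$. Summing over ordered tuples of indices, define
$$L_j=\sum_{|I|=|J|=m}T_{jIJ}\,x^I\partial^J,\qquad B_j=\sum_{|I|=m-1,\,|J|=m+1}T_{jIJ}\,x^I\partial^J,$$
$$C=\sum_jx_jL_j,\qquad F=F_T=C+C^*.$$
Each $L_j$ is symmetric and commutes with $N$. The operator $C$ raises degree by one, and
$$C^*=\sum_jx_jB_j,\qquad[\partial_j,C]=(m+1)L_j,\qquad[\partial_j,C^*]=mB_j.$$
Since $\sum_{|J|=b}\|\partial^Jf_n\|^2\le n^b\|f_n\|^2$, every $d^a\times d^b$ matrix $A$ satisfies
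$$\Big\|\sum A_{IJ}x^I\partial^Jf_n\Big\|\le\|A\|\,(n+a)^{(a+b)/2}\|f_n\|.\tag{3.1}$$

**Lemma 3.1.** *Suppose $F\preceq h(N)$ with $h\ge0$. Let $k>m$ and let $Z$ be Poisson with mean $\bar n=k/2$. Then*
$$\|T\|_{{\rm SoS},2k}\le(1+O_m(1/k))\,\frac{\mathbb E\,h(Z)}{2\bar n^p}.$$

*Proof.* Let $\phi_k=\sum_{n\le k}(\sqrt{\bar n}\langle u,x\rangle)^n/n!$. As a polynomial in $u$, $\langle\phi_k,(h(N)-F)\phi_k\rangle$ is a sum of squares of degree at most $2k$. Because $\partial_j\phi_k=\sqrt{\bar n}\,u_j\phi_{k-1}$, on the sphere it equals
$$e^{\bar n}\Big(\mathbb E[h(Z)1_{Z\le k}]-2\bar n^p\,\mathbb P\{Z<k-m\}\,T(u,\dots,u)\Big).$$
Chebyshev's inequality gives $1/\mathbb P\{Z<k-m\}\le1+O_m(1/k)$. ∎

### 3.2 Extremal vectors

The next two lemmas use standard arguments, given in Appendix A. Write $\lambda=\|T\|_{\rm inj}$.

**Lemma 3.2.** $F\preceq2\lambda M^p+O_{d,m}(\|T\|_{\rm sp})\,M^{p-1}$.

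**Lemma 3.3.** *Let $h_0\ge0$ satisfy $\liminf h_0(n)/n^p>2\lambda$, and let $1\le g(n)=o(n^p)$ for $n\ge1$. Let $K$ be the supremum of $\langle f,(F-h_0(N))f\rangle/\langle f,g(N)f\rangle$ over polynomials without constant term. Then $K$ is finite. Moreover, $(h_0+Kg)(N)\psi=F\psi$ for some $\psi\ne0$ without constant term such that $\|\psi_n\|$ decays faster than every power of $n$.*

In this setting we write
$$h=h_0+Kg,\quad\dot h(n)=h(n+1)-h(n),\quad\Delta=h(N)-F,\quad\langle A\rangle=\langle\psi,A\psi\rangle.$$
Since $F$ annihilates constants, $\Delta\succeq0$ whenever $h(0)\ge0$. The decay of $\psi$ justifies all manipulations below. From $\Delta\psi=0$ we get $\Delta\partial_j\psi=[\Delta,\partial_j]\psi$ and $\langle[\Delta,C]\rangle=0$, that is,
$$r_j:=\Delta\partial_j\psi=\big((m+1)L_j+mB_j-\dot h(N)\partial_j\big)\psi,\tag{3.2}$$
$$\langle[C^*,C]\rangle=\langle C\dot h(N)\rangle.\tag{3.3}$$
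Expanding in homogeneous parts gives the IMS localization formula [CFKS87]: for $w=w(N)$,
$$\langle w\chi,\Delta w\chi\rangle=\langle w^2\chi,\Delta\chi\rangle+\sum_n(w(n+1)-w(n))^2\langle\chi_{n+1},C\chi_n\rangle.\tag{3.4}$$

## 4 Certificates for 3-tensors

In this section $m=1$.

**Theorem 4.1.** *If $\|T\|_{\rm inj}\le\lambda$ and $\|T\|_{\rm sp}\le\sigma$, then for every $\alpha>0$,*
$$F_T\preceq\alpha N(N-1)+\sqrt{\lambda^4/\alpha^2+176\sigma^2}\;N.$$

*Proof of Theorem 1.1.* Put $\bar n=k/2$, $y=\lambda^2+176\sigma^2/\bar n$ and $\alpha=\sqrt{y/\bar n}$. The square root in Theorem 4.1 is at most $\sqrt{y\bar n}$. So Lemma 3.1 applies with $\mathbb E\,h(Z)\le2\sqrt y\,\bar n^{3/2}$, and gives $\|T\|^2_{{\rm SoS},2k}\le(1+O(1/k))\,y$. Take $\lambda$ and $\sigma$ to be the two norms, and use $\lambda\le\sigma$. ∎

To prove Theorem 4.1, scale so that $\sigma=1$. Fix $d$, and let $\mathcal T$ be the compact set of symmetric 3-tensors with $\|T\|_{\rm inj}\le\lambda$ and $\|T\|_{\rm sp}\le1$. Define
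$$\omega(\alpha)=\max_{T\in\mathcal T}\ \sup_f\ \frac{\langle f,(F_T-\alpha N(N-1))f\rangle}{\langle f,Nf\rangle}.$$
The inner supremum is a finite convex function on the space of all symmetric tensors, so it is continuous and the maximum exists. Taking $f=x_1$ shows $\omega\ge0$. Also $\alpha\omega\le1$, because
$$\langle f,Ff\rangle=2\sum_j\langle B_jf,\partial_jf\rangle\le\alpha\langle f,N(N-1)f\rangle+\alpha^{-1}\langle f,Nf\rangle.$$

For a given $\alpha$, take a maximizing $T$ and the vector $\psi$ of Lemma 3.3, normalized by $\langle N\rangle=1$. Here $h(n)=\alpha n(n-1)+\omega n$ and $\dot h(n)=\omega+2\alpha n$. With $\nu=\alpha\langle N(N-1)\rangle$ we have $2\langle C\rangle=\omega+\nu$. By (3.2),
$$D:=\sum_j\langle\partial_j\psi,\Delta\partial_j\psi\rangle=3\langle C\rangle-\omega-2\nu=\tfrac12(\omega-\nu).\tag{4.1}$$
Since $\Delta\succeq0$, it follows that $\nu\le\omega$ and $\langle C\rangle\le\omega$. The quantity $D$ is the imbalance of Section 2. Two propositions control it.

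**Proposition 4.2.** $4\sum_j\langle L_j\psi,\Delta\partial_j\psi\rangle\ge\omega D-4$.

**Proposition 4.3.** $\sum_j\langle L_j\psi,\Delta L_j\psi\rangle\le5\omega$.

We first deduce the theorem.

*Proof of Theorem 4.1.* The propositions and Cauchy–Schwarz for the form $\Delta$ give
$$\omega D-4\le4\sqrt{5\omega D}\le\tfrac12\omega D+40,$$
so $\omega D\le88$.

The function $\omega(\alpha)$ is a supremum of affine functions, so it is convex and locally Lipschitz. Where it is differentiable, its slope is that of the affine function given by $(T,\psi)$, namely $-\nu/\alpha$. Hence $y(\alpha)=\alpha\omega(\alpha)$ satisfies $y'=\omega-\nu=2D$ almost everywhere, and
$$(y^2)'=4\alpha\omega D\le352\,\alpha.$$
Lemma 3.2 and $2\lambda n^{3/2}\le\alpha n^2+\lambda^2n/\alpha$ give $\omega(\alpha)\le\lambda^2/\alpha+\alpha+O_d(1)$. Thus $\limsup_{\alpha\to0}y\le\lambda^2$. Integrating from $0$ yields $y^2\le\lambda^4+176\alpha^2$. ∎

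*Proof of Proposition 4.2.* Let $S=\sum_jT_j^2$ and $\hat S=\sum_{il}S_{il}x_i\partial_l\succeq0$. We have
$$[x_j,C]=-B_j^*,\qquad[B_j,C]=2\sum_{il}T_{ijl}(\partial_iL_l+L_i\partial_l).$$
Furthermore, $\sum_{ijl}T_{ijl}x_j\partial_iL_l=\sum_lL_l^2$ and $\sum_{ijl}T_{ijl}x_jL_i\partial_l=\sum_iL_i^2-\hat S$. Since $C^*=\sum_jx_jB_j$, these identities give
$$[C^*,C]=4\sum_jL_j^2-\sum_jB_j^*B_j-2\hat S.$$

Now split $4L_j=(2L_j-B_j)+(2L_j+B_j)$. For the first part, (3.2) gives
$$\sum_j\langle(2L_j-B_j)\psi,r_j\rangle=\Big\langle\sum_j4L_j^2-B_j^*B_j\Big\rangle-\big\langle C\,(2\dot h(N)-\dot h(N-1))\big\rangle.$$
Here $2\dot h(n)-\dot h(n-1)=\dot h(n)+2\alpha$. By (3.3), the right side equals $2\langle\hat S\rangle-2\alpha\langle C\rangle$, which is at least $-2\alpha\omega\ge-2$.

For the second part, (3.2) gives
$$\sum_j\langle(2L_j+B_j)\psi,r_j\rangle=\sum_j\|r_j\|^2+\omega D+2\alpha\sum_j\langle N\partial_j\psi,\Delta\partial_j\psi\rangle.$$
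It remains to show that the last term is at least $-2$. For any $\chi$, positivity of $\Delta$ on $\chi_n+\chi_{n+1}$ implies
$$2\langle\chi_{n+1},C\chi_n\rangle\le h(n)\|\chi_n\|^2+h(n+1)\|\chi_{n+1}\|^2.$$
Apply (3.4) with $w=\sqrt N$. Using $C\chi_0=0$ and $(\sqrt{n+1}-\sqrt n)^2\le\frac1{4n}\le\frac1{2(n+1)}$ for $n\ge1$, we get
$$\langle N\chi,\Delta\chi\rangle\ge-\frac38\sum_{n\ge1}\frac{h(n)}n\|\chi_n\|^2\ge-\frac38\langle\chi,(\omega+\alpha N)\chi\rangle.$$
Summing over $\chi=\partial_j\psi$ bounds the last term below by $-\frac34\alpha(\omega+\nu)\ge-\frac32$. ∎

*Proof of Proposition 4.3.* Since $\Delta\psi=0$ and $L_j$ commutes with $N$, the sum equals $\frac12\sum_j\langle[L_j,[L_j,F]]\rangle$.

Commuting $L_j$ with an operator $\sum U_{abc}x_ax_b\partial_c$ applies $T_j^{(1)}+T_j^{(2)}-T_j^{(3)}$ to $U$, where the superscript names the mode acted on. For any two distinct modes $a,b$, the tensor $\sum_jT_j^{(a)}T_j^{(b)}T$ is the symmetric tensor
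$$T^\triangle(u,v,w)=\operatorname{tr}(T_uT_vT_w).$$
Expanding the square, we obtain $\sum_j[L_j,[L_j,F_T]]=F_U$ with
$$U=(S^{(1)}+S^{(2)}+S^{(3)})T-2T^\triangle.$$

We claim that $U/5\in\mathcal T$. The first summand is symmetric, and its norms are at most $3\lambda$ and $3$ because $\|S\|=\|T\|_{\rm sp}^2\le1$. For unit vectors,
$$|T^\triangle(u,v,w)|\le\|T_u\|_F\|T_v\|_F\|T_w\|\le\lambda.$$
Finally, $T^\triangle_w=\sum_jT_jT_wT_j$. The inequality $\pm2T_j\otimes T_j\preceq T_j^2\otimes I+I\otimes T_j^2$ shows that $\|\sum_jT_j\otimes T_j\|\le1$. Therefore $\|T^\triangle_w\|_F\le\|T_w\|_F\le1$, which proves the claim.

By the definition of $\omega$ as a maximum over $\mathcal T$, we conclude that $\langle F_U\rangle\le5(\omega+\nu)\le10\omega$. ∎

## 5 Certificates for higher odd order

In this section $\|T\|_{\rm sp}=1$, and implied constants depend only on $m$.

**Theorem 5.1.** $F\preceq2\|T\|_{\rm inj}M^p+O(1)\,M^{p-1/3}$.

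Theorem 1.2 follows from Lemma 3.1, since $\mathbb E(Z+1)^s=(1+O(1/k))\bar n^s$ for $s\in\{p,p-\frac13\}$.

We replace the exact identities of Section 4 by estimates. An operator has *order $s$* if it changes degrees by $O(1)$ and has norm $O((n+1)^s)$ on degree $n$. A family $(A_j)$ has order $s$ if the map $f\mapsto(A_jf)_j$ does. As in (3.1), $(\partial_j)$ has order $\frac12$, the families $(L_j)$ and $(B_j)$ have order $p-\frac12$, and $C$ has order $p$.

**Lemma 5.2.**

1. *$[C^*,C]-\sum_j\big((m+1)^2L_j^2-m^2B_j^*B_j\big)$ has order $2p-2$.*
2. *$G=\sum_jL_j[L_j,F]$ has order $3p-2$, and $G+G^*$ has order $3p-3$.*

*Proof.* We use the Wick calculus (see [AN08]). The Leibniz rule expands a product of operators of the form (3.1) into $O(1)$ operators of that form, by contracting derivatives with variables to their right. Each contraction lowers the exponent in (3.1) by one.

The matrix of each term is a product of the original matrices, tensored with identities and with indices permuted. This remains true when two factors share a summed index $j$, counted as a column index of the left factor and a row index of the right one. In our products, every matrix is then a $d^m\times d^{m+1}$ unfolding of $T$ or its transpose. So the matrix of every term has norm at most 1.

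It remains to check cancellations. Terms without contractions cancel in every commutator. The terms of $C^*C$ and $CC^*$ with one contraction are the uncontracted terms of $(m+1)^2\sum_jL_j^2$ and $m^2\sum_jB_j^*B_j$, respectively. In
$$G+G^*=\sum_j(L_jL_jF-2L_jFL_j+FL_jL_j),$$
a single contraction joins $L_j$ to $L_j$, $L_j$ to $F$, or $F$ to $L_j$. The total coefficients are $1-2+1$, $2-2$ and $-2+2$, all zero. ∎

*Proof of Theorem 5.1.* Fix $\lambda'\in(\|T\|_{\rm inj},2)$ and apply Lemma 3.3 with $h_0=2\lambda'M^p$ and $g=M^{p-1/3}$. It suffices to show $K=O(1)$ uniformly in $\lambda'$, so assume $K\ge1$. Let $\mu_s=\langle M^s\rangle$, which increases with $s$, and put $\mu=\mu_{2p-5/3}$.

We use two rules.

- An operator $A$ of order $s$ has $\langle A\rangle=O(\mu_s)$. For this purpose $h$ counts as having order $p$, whatever the value of $K$. Indeed, $h(n+1)/h(n)=O(1)$, and $h\psi=F\psi$ gives $\langle h^iM^s\rangle=O(\langle h^{i-1}M^{s+p}\rangle)$ for $i=1,2$. Likewise $\dot h=O(h/M)$ counts as having order $p-1$.
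- Moving $\dot h$ or a power of $M$ past another factor shifts its argument by $O(1)$. This changes the product by a term whose order is lower by one.

*Lower bound.* Let $w$ be $\dot h$ or a power of $M$, and let $s$ be its order. Both $\sum_j\langle w\partial_j\psi,L_j\psi\rangle$ and $\sum_j\langle w\partial_j\psi,B_j\psi\rangle$ equal $\frac12\langle wF\rangle+O(\mu_{s+p-1})$. Also $\langle wF\rangle=\langle wh\rangle$ and $ph-M\dot h=\frac K3M^{p-1/3}+O(h/M)$. So (3.2) gives
$$\sum_j\langle w\partial_j\psi,r_j\rangle=\tfrac K3\langle wM^{p-1/3}\rangle+O(\mu_{s+p-1}).\tag{5.1}$$
By (3.2), Lemma 5.2 and (3.3),
$$\sum_j\langle((m+1)L_j-mB_j)\psi,r_j\rangle=\langle[C^*,C]\rangle-\tfrac12\langle\dot hF\rangle+O(\mu_{2p-2})=O(\mu).$$
Now use $((m+1)L_j+mB_j)\psi=r_j+\dot h\partial_j\psi$, and apply (5.1) with $w=\dot h\ge KM^{p-4/3}$. Adding the two parts gives
$$2(m+1)\sum_j\langle L_j\psi,r_j\rangle\ge\tfrac13K^2\mu-O(\mu).\tag{5.2}$$

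*Upper bound.* Let $w=M^s$ with $2s=p-\frac43>0$, and set $X=\sum_j\langle w^{-1}L_j\psi,\Delta w\partial_j\psi\rangle$. Up to a term of order $p-2$,
$$w^{-1}\Delta w=\Delta+sM^{-1}(C-C^*).$$
Commute $\partial_j$ past $C-C^*$ and use $\sum_jL_j\partial_j=C^*$. With $\phi=M^{-1/2}\psi$, this gives
$$X=\sum_j\langle L_j\psi,r_j\rangle+s\big(\|C\phi\|^2-\langle C\phi,C^*\phi\rangle\big)+O(\mu_{2p-2}).$$
The bracket is at least $\frac12\langle\phi,[C^*,C]\phi\rangle=O(\mu_{2p-2})$. Hence $\sum_j\langle L_j\psi,r_j\rangle\le X+O(\mu)$.

Since $\Delta\succeq0$,
$$2X\le\sum_j\langle w\partial_j\psi,\Delta w\partial_j\psi\rangle+\sum_j\langle w^{-1}L_j\psi,\Delta w^{-1}L_j\psi\rangle.$$
By (3.4) and (5.1), the first sum is $K\mu/3+O(\mu)$. For the second, note that $\Delta L_j\psi=[L_j,F]\psi$ and $3p-3-2s=2p-\frac53$. By (3.4) and Lemma 5.2, it equals
$$\langle w^{-2}G\rangle+O(\mu)=\tfrac12\langle w^{-2}(G+G^*)\rangle+O(\mu)=O(\mu).$$
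Comparing with (5.2) gives $K^2\le O(K)$. ∎

## 6 Algorithms without semidefinite programming

We return to 3-tensors and scale so that $\|T\|_{\rm inj}=1$ and $\|T\|_{\rm sp}\le\kappa$. We extend $T$ and the pairing of tensors complex-linearly. Splitting into real and imaginary parts gives $\|T(v,w)\|\le2\|v\|\|w\|$.

Let $f_0=f_1=1$ and $f_{t+1}=f_t+f_{t-1}$. Assume $d\ge4$, and let $\ell=O(\log\log d)$ be the first index with $f_\ell\ge\log_2d$. We run the higher-order power method [DDV00] from a complex start, without conjugation.

> **Algorithm 1** (one trial)
> 1. Draw a standard complex Gaussian vector $z$ and set $z_0=z_1=z$.
> 2. Compute $z_{t+1}=T(z_t,z_{t-1})$ for $1\le t<\ell$.
> 3. Output the unit vectors in the directions $\pm\operatorname{Re}z_\ell$ and $\pm\operatorname{Im}z_\ell$.

**Theorem 6.1.** *Let $a$ be a real unit vector and $\theta\ge\frac12$. Let $W$ be a real symmetric matrix with $Wa=0$ and spectrum in $[-1,\frac12]$. Suppose*
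$$\|T_a-\theta(aa^{\mathsf T}+W)\|\le\eta^2,$$
*where $0<\eta\le\frac1{200\ell}$, or $W=0$ and $0<\eta\le\frac1{200}$. Then, with probability at least $d^{-O(1)}e^{-O(\kappa^2/\eta^2)}$, some output of Algorithm 1 is within $6\eta$ of $a$.*

We analyze the planted start $z_0=z_1=a+z/\beta$. Let $b_t$ be the iterates started from $z/\beta$, and let $v_t=z_t-b_t$. Then $v_0=v_1=a$ and
$$v_{t+1}=T(v_t,v_{t-1})+e_{t+1},\qquad e_{t+1}=T(b_t,v_{t-1})+T(b_{t-1},v_t).$$
Define $\mathcal E=4^{f_\ell}\|b_\ell\|+\sum_{t=2}^\ell4^{f_t}\|e_t\|$.

**Proposition 6.2.** *If $\beta\ge c\,(\kappa+\sqrt{\log d})$ for a large enough absolute constant $c$, then $\mathbb E\,\mathcal E=O(\kappa/\beta)$.*

**Proposition 6.3.** *In the setting of Theorem 6.1, if $\mathcal E\le\eta/4$, then $\|z_\ell/\gamma-a\|\le2\eta$ for some nonzero $\gamma\in\mathbb C$.*

*Proof of Theorem 6.1.* Let $\beta$ be a large multiple of $\kappa/\eta+\sqrt{\log d}$. By Markov's inequality, the conclusion of Proposition 6.3 holds with probability at least $\frac12$. One of $\pm\operatorname{Re}\gamma,\pm\operatorname{Im}\gamma$ is at least $|\gamma|/\sqrt2$, and the corresponding output is within $4\sqrt2\,\eta$ of $a$.

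Scaling the start to $\beta a+z$ leaves the outputs unchanged. The density of $\beta a+z$ relative to $z$ has second moment $e^{2\beta^2}$. By Cauchy–Schwarz, the unplanted start succeeds with probability at least $e^{-2\beta^2}/4$. ∎

### 6.1 Moments of the iterates

Theorem 4.1 enters through the following bound on symmetrized tensor powers. For a symmetric $q$-tensor $P$, let $T^{(q)}P$ be the tensor, symmetric in each of two groups of $q$ modes, with
$$\langle T^{(q)}P,v^{\otimes q}\otimes w^{\otimes q}\rangle=\langle P,T(v,w)^{\otimes q}\rangle.$$

**Lemma 6.4.** *$\|T^{(q)}P\|_F\le\tau_q^q\|P\|_F$, where $\tau_q=c_0(1+\kappa/\sqrt q)$ and $c_0\ge1$ is an absolute constant.*

*Proof.* The cubic form $6T(v,w,x)$ on $\mathbb R^{3d}$ has injective norm at most $6$ and spectral norm at most $6\kappa$. Apply Theorem 4.1 to it with $\alpha=n^{-1/2}$, on vectors supported in degrees $n$ and $n+1$. This shows that its operator $C$ has norm $O(n^{3/2}+\kappa n)$ on degree $n$.

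That operator is the sum of $2V$, where $V=\sum T_{ijl}v_iw_j\,\partial/\partial x_l$, and two similar terms that change the degrees in $v,w,x$ differently. So $V$ obeys the same bound on polynomials homogeneous in each of $v,w,x$.

For $g=\langle P,x^{\otimes q}\rangle$ we have $V^qg=q!\,g(T(v,w))$. Taking norms,
$$q!^2\,\|T^{(q)}P\|_F\le O(q^{3/2}+\kappa q)^q\sqrt{q!}\,\|P\|_F.$$
The lemma follows from $q!\ge(q/e)^q$, and extends to complex $P$ by linearity. ∎

For a random vector, write $\|v\|_{(r)}=(\mathbb E\|v\|^r)^{1/r}$.

**Lemma 6.5.** *Let $q\ge1$ be an integer, $n\ge\max(\kappa^2,qf_t)$, and $\delta=c_1\sqrt n/\beta$ for a large absolute constant $c_1$. Then $\|b_t\|_{(2)}\le\sqrt d\,\delta^{f_t}$. Moreover, every holomorphic polynomial map $v(z)$ of degree at most $2f_t$ satisfies*
$$\|T(b_t,v)\|_{(2q)}\le\delta^{f_t}\|v\|_{(2q)}.$$

*Proof.* By Lemma 6.4, any expression $\langle P,b_s^{\otimes i}\otimes b_{s-1}^{\otimes j}\rangle$ with $s\ge2$ equals $\langle P',b_{s-1}^{\otimes(i+j)}\otimes b_{s-2}^{\otimes i}\rangle$ for some $P'$ with $\|P'\|_F\le\tau_i^i\|P\|_F$. Starting from $\langle P,b_t^{\otimes q}\rangle$, apply this with $i=qf_0,\dots,qf_{t-2}$ to reach a form of degree $qf_t$ in $z/\beta$.

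Now use $\tau_i\le2c_0\sqrt{n/i}$ for $i\le n$, and $1+\sum_{s\le t-2}f_s=f_t$. For $\|P\|_F=1$ we get
$$\tau_q\big(\mathbb E|\langle P,b_t^{\otimes q}\rangle|^2\big)^{1/2q}\le\Big(\frac{2c_0\sqrt n}\beta\Big)^{f_t}\sqrt{f_t}\prod_{s\le t-2}\Big(\frac{f_t}{f_s}\Big)^{f_s/2}\le(\delta/3)^{f_t}.\tag{6.1}$$
The last step holds because $\sum_s(f_s/f_t)\log(f_t/f_s)=O(1)$. The case $q=1$, applied to each coordinate, gives the first claim.

For a fixed vector $v$, symmetry of $T$ gives $T(b,v)^{\otimes q}=A\,b^{\otimes q}$. Here the matrix $A=T^{(q)}v^{\otimes q}$ has $\|A\|_F\le\tau_q^q\|v\|^q$. Applying (6.1) to the rows of $A$ shows that, for an independent copy $z'$ of $z$,
$$\|T(b_t(z),v(z'))\|_{(2q)}\le(\delta/3)^{f_t}\|v\|_{(2q)}.$$

Finally, a holomorphic polynomial $R$ of degree at most $r$ satisfies $\mathbb E|R(z,z)|^2\le2^r\,\mathbb E|R(z,z')|^2$. Indeed, the conditional expectation of $R(z,z')$ given $\zeta=(z+z')/2$ is $R(\zeta,\zeta)$, and dilating $\zeta$ by $\sqrt2$ costs at most $2^r$. Apply this to the entries of $T(b_t(z),v(z'))^{\otimes q}$ with $r=3qf_t$, and use $2^{3/2}<3$. ∎

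*Proof of Proposition 6.2.* Fix $1\le t<\ell$ and let $n=\max(\kappa^2,2f_{t+1})$, so that $\delta\le1$. We show by induction that $\|v_s\|_{(2n/f_s)}\le4^{f_s-1}$ for $s\le t+1$. This is clear for $s=0,1$.

For the step to $s+1$, the integer $q=\lceil n/f_{s+1}\rceil$ is at most $n/f_s$, because $n\ge2f_{s+1}$ and $f_s\le2f_{s-1}$. So Lemma 6.5 gives
$$\|e_{s+1}\|_{(2q)}\le2\,\delta^{f_{s-1}}4^{f_s-1}.$$
Hölder's inequality gives $\|T(v_s,v_{s-1})\|_{(2n/f_{s+1})}\le2\cdot4^{f_{s+1}-2}$. Adding the two bounds completes the step.

Taking $s=t$ and writing $f=f_{t-1}$, we obtain
$$\mathbb E\,4^{f_{t+1}}\|e_{t+1}\|\le O\big((\kappa+\sqrt f)/\beta\big)^f\le O(\kappa/\beta)\,2^{-f}.$$
These terms sum to $O(\kappa/\beta)$. In the same way, the first claim of Lemma 6.5 gives $\mathbb E\,4^{f_\ell}\|b_\ell\|\le O(\kappa/\beta)\sqrt d\,2^{-f_\ell}=O(\kappa/\beta)$. ∎

### 6.2 Stability near a solution

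*Proof of Proposition 6.3.* Define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{n+1}(w)=w\,(U_n(w)+U_{n-1}(w))$. For $|w|\le\frac12$, induction gives $|U_n|\le1$. For $w\in[-1,-\frac12]$, the characteristic roots are $\sqrt{|w|}\,e^{\pm i\varphi}$ with $|\cos\varphi|\le\frac12$, so $|U_n|\le1/|\sin\varphi|\le2$. Hence $\|U_n(W)\|\le2$.

We show by induction that $v_t=\gamma_t(a+y_t)$ with
$$a^{\mathsf T}y_t=0,\qquad\|y_t\|\le\eta,\qquad|\gamma_t|\ge4^{1-f_t}.$$
Put $\varepsilon_t=4^{f_t}\|e_t\|$. Since $T(a+y,a+y')=T_a(a+y+y')+T(y,y')$,
$$v_{t+1}=\theta\gamma_t\gamma_{t-1}\big(a+W(y_t+y_{t-1})+\rho\big),\qquad\|\rho\|\le8\eta^2+\varepsilon_{t+1}/8\le\tfrac12.$$
So $\gamma_{t+1}=\theta\gamma_t\gamma_{t-1}(1+a^{\mathsf T}\rho)$ has the required size. Also $y_{t+1}=W(y_t+y_{t-1})+\xi_{t+1}$ with $\|\xi_{t+1}\|\le4\|\rho\|$. Solving the recurrence,
$$\|y_{t+1}\|=\Big\|\sum_{s=2}^{t+1}U_{t+1-s}(W)\,\xi_s\Big\|\le64\ell\eta^2+\mathcal E\le\eta.$$
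If $W=0$, only the last summand is present, so the factor $\ell$ disappears. Finally, $z_\ell=v_\ell+b_\ell$ and $\|b_\ell\|/|\gamma_\ell|\le\mathcal E$. ∎

### 6.3 Finding maximizers and components

*Proof of Theorem 1.3.* Let $a$ maximize $T(a,a,a)$ on the sphere. The first- and second-order conditions give $T_aa=a$ and $W:=T_a-aa^{\mathsf T}\preceq\frac12I$. Also $\|W\|\le1$.

If $u=a+w$ is a unit vector with $\|w\|\le6\eta$, then $\langle a,w\rangle=-\|w\|^2/2$, so $T(u,u,u)\ge1-O(\eta^2)$. Apply Theorem 6.1 with $\theta=1$ and $\eta=\min(c\sqrt\varepsilon,\frac1{200\ell})$ for a small constant $c$. Run $d^{O(1)}e^{O(\kappa^2/\eta^2)}$ trials and keep the best output.

The running time follows from $\kappa^2\ell^2=O(\log d+\kappa^2\log^22\kappa)$, which is seen by comparing $\kappa^4$ with $\log d$. ∎

*Proof of Theorem 1.4.* We have $\|T_{a_i}-a_ia_i^{\mathsf T}\|\le10^{-5}$ and $|\|T\|_{\rm inj}-1|\le10^{-5}$. After scaling, Theorem 6.1 applies to each $a_i$ with $W=0$, $\eta=\frac1{200}$ and $\kappa=2\|T\|_{\rm sp}\le2+2\|E\|_{\rm sp}$.

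Run $d^{O(1)}e^{O(\kappa^2)}$ trials and keep the outputs with $T(u,u,u)\ge0.99$. With probability $0.99$, every $a_i$ is within $0.03$ of some output, and such an output is kept.

Conversely, every kept $u$ has $\langle a_i,u\rangle\ge0.98$ for some $i$, and $|\langle a_j,u\rangle|\le0.2$ for $j\ne i$. Replace $u$ by the top eigenvector of
$$T_u=\sum_j\langle a_j,u\rangle a_ja_j^{\mathsf T}+E_u,$$
signed to correlate with $u$. The sum has a constant eigenvalue gap and $\|E_u\|\le\|E\|_{\rm inj}$. By the Davis–Kahan theorem, this eigenvector is within $O(\|E\|_{\rm inj})$ of $a_i$. ∎

## References

- [AN08] Z. Ammari, F. Nier. Mean field limit for bosons and infinite dimensional phase-space analysis. *Ann. Henri Poincaré*, 2008.
- [Ban38] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.
- [Bar61] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
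- [BCY11] F. Brandão, M. Christandl, J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. STOC 2011.
- [BGG+17] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Weak decoupling, polynomial folds and approximate optimization over the sphere. FOCS 2017.
- [BGH+26] A. T. Blomenhofer, S. Gribling, D. Henrion, et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.
- [BKS14] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014.
- [CFKS87] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.
- [DDV00] L. De Lathauwer, B. De Moor, J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.*, 2000.
- [DW12] A. Doherty, S. Wehner. Convergence of SDP hierarchies for polynomial optimization on the hypersphere. arXiv:1210.5048.
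- [Fey54] R. Feynman. Atomic theory of the two-fluid model of liquid helium. *Phys. Rev.*, 1954.
- [FF21] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 2021.
- [Has20] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
- [HL13] C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM*, 2013.
- [HNW19] A. Harrow, A. Natarajan, X. Wu. Limitations of semidefinite programs for separable states and entangled games. *Comm. Math. Phys.*, 2019.
- [JWX26a] F. G. Jeronimo, P. Wu, H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.
- [JWX26b] F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
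- [Lie73] E. Lieb. The classical limit of quantum spin systems. *Comm. Math. Phys.*, 1973.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

## A Deferred proofs from Section 3

Constants in this appendix may depend on $d$.

*Proof of Lemma 3.2.* This is the upper-symbol method (compare [Lie73]). Move all derivatives in $F$ to the left, which creates only terms with at most $2m-1$ factors. Since $\langle f,\partial^Jx^If\rangle=\mathbb E\,\bar z^Jz^I|f(z)|^2$,
$$\langle f,Ff\rangle\le\mathbb E\Big[\Big(2\operatorname{Re}\langle T,z^{\otimes(m+1)}\otimes\bar z^{\otimes m}\rangle+O(\|T\|_{\rm sp})(1+\|z\|^{2p-2})\Big)|f(z)|^2\Big].$$
For $z=u+iv$, symmetry of $T$ shows that the real part equals
$$\langle T,u\otimes(u\otimes u+v\otimes v)^{\otimes m}\rangle\le\lambda\|z\|^{2p}.$$
In polar coordinates,
$$\mathbb E\,\|z\|^{2s}|f(z)|^2=\sum_n\frac{\Gamma(n+d+s)}{\Gamma(n+d)}\|f_n\|^2,$$
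and the ratio is $(n+1)^s+O((n+1)^{s-1})$. ∎

*Proof of Lemma 3.3.* By Lemma 3.2, $h_0(N)-F+c\succeq\varepsilon M^p$ for some $c,\varepsilon>0$. In particular, $K$ is finite. Since $\pm F\preceq O(M^p)$, this quadratic form is equivalent to that of $h_0(N)+1$.

A maximizing sequence with $\langle f,g(N)f\rangle=1$ is bounded in this form. Because $g=o(n^p)$ and each degree has finite dimension, a subsequence converges weakly in the form and strongly in the norm given by $g(N)$. By lower semicontinuity, its limit $\psi$ is a maximizer, and so $\Delta\psi=0$.

For the decay, apply (3.4) to $\psi$ with the finitely supported weight $w=M^s\min(1,(2-M/R)_+)$. Its increments are $O_s((n+1)^{s-1})$, uniformly in $R\ge1$. Using $\Delta+c'\succeq\frac\varepsilon2M^p$ and letting $R\to\infty$, we get
$$\|M^{s+p/2}\psi\|^2\le O_s\big(\|M^s\psi\|^2+\|M^{s+p/2-1}\psi\|^2\big).$$
Induction on $s$ shows that $\|M^s\psi\|$ is finite for every $s$. ∎
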